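\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tp}{\mathsf{T}}

\title{Ramsey--Cass--Koopmans Beyond the Linearization:\\ The Return Maps of a Concave Central Bank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Patsuk and Berry added an optimizing Central Bank to the Ramsey--Cass--Koopmans model. When the discount rate $\rho$ exceeds population growth $n$, they showed that a concave objective can produce damped linear cycles exactly when a quantity $D$ is positive. We study the nonlinear system. Fix any $\rho>n$ and any smooth technology, utility and transmission channel of their model, excluding one local form of the utility for each technology. For every $T>0$ and every smooth orientation-preserving embedding $F$ of the disc in the plane, we construct a strongly concave objective under which the economy, started on a small disc near the steady state and observed at intervals $T$, follows $F$ exactly in affine coordinates. The paths that keep returning to the disc are open-loop Nash equilibria. Stable cycles, attracting tori and strange attractors of any positive entropy therefore occur for either sign of $D$. The class of maps cannot be enlarged, and the result fails both for the excluded utility and for objectives that ignore consumption.
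\end{abstract}

\section{Introduction}

In 2026, Sergey Patsuk and Tyrus Berry~\cite{PB} placed a second optimizer in the Ramsey--Cass--Koopmans (RCK) economy: a Central Bank that moves the return on capital so as to maximize a concave objective of its own. Their analysis is of the linearization at the steady state. For $\rho\geq n$ it turns on one number $D$, computed from preferences and technology. If $D>0$, every stable spectrum is produced by some objective, so that damped cycles of any period and rate of decay are available. If $D\leq0$, none is. With Cobb--Douglas production and constant relative risk aversion, $D>0$ is a ceiling on risk aversion, which they read as a condition for policy-induced cycles to exist. They leave open whether the system has stable limit cycles or invariant tori.

Here we ask how far their realization theorem extends when eigenvalues are replaced by the motion itself. The system is three-dimensional, so a fluctuation is described by a planar map: record capital and the Central Bank's position each time consumption rises through a given level. Such a map must be injective and must preserve orientation. We show that, for smooth economies with $\rho>n$, concavity and optimizing behavior impose no other restriction on a small scale. Every smooth orientation-preserving embedding of the disc occurs exactly, with any prescribed time between crossings, as close to the steady state as we like (Theorem~\ref{thm:main}). Only the Central Bank's objective is chosen; the technology, the household, the channel and the discount rate are given. The paths that keep returning to the disc are best responses for both agents against all feasible deviations.

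One family of economies must be excluded. For each technology there is one local form of the utility function, which we call \emph{rigid}, for which no policy can create an attractor near the steady state. A rigid economy has $D=0$, and no Cobb--Douglas economy with constant relative risk aversion is rigid. Thus the condition $D>0$ belongs to the linearization alone. The other obstruction found in~\cite{PB}, that the objective must respond to consumption, does survive, and we extend it from rest points to all attractors on which the Central Bank's rule is defined.

\section{Economic Background and Intuition}

A single optimizer with one capital good cannot fluctuate in continuous time: Hartl (1987)~\cite{Hartl} showed that a unique optimal path is monotone. Benhabib and Nishimura (1979)~\cite{BN} obtained closed orbits by adding capital goods. In discrete time, Boldrin and Montrucchio (1986)~\cite{BM} proved that any $C^2$ self-map of a compact convex set is the optimal policy of some concave growth problem, and Dana and Montrucchio (1986)~\cite{DM} carried this to duopoly games. These theorems are the model for ours. They come at two costs: the whole reduced-form payoff is designed, and the future is discounted heavily. The second cost cannot be avoided by a planner, since Montrucchio and Sorger (1996)~\cite{MS} bounded the topological entropy of a strongly concave problem by the discount rate times the dimension.

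Later work found particular complicated motions under weaker assumptions. Nishimura, Sorger and Yano (1994)~\cite{NSY} built chaotic discrete-time growth models for every discount factor, Sorger (2018)~\cite{Sorger} used elastic labor supply, and Battaglini (2026)~\cite{Battaglini} used time-inconsistent policy makers. For open-loop games, Wirl, Novak, Feichtinger and Dawid (1997)~\cite{Wirl} found indeterminacy and limit cycles with a single state variable, and Okano~\cite{Okano} counts the stable roots of linear-quadratic policy games. We know of no earlier theorem that realizes arbitrary return maps in a given continuous-time economy with one capital good, at a given discount rate.

\subsection{On Steering Many Paths at Once}

To prescribe a return map is to steer a continuum of trajectories with one function. Agrachev and Caponigro (2008)~\cite{AC} solved problems of this kind by reaching all maps near the identity with the Nash--Moser theorem and then composing, and we follow their strategy. For unconstrained gradient fields, approximate controllability is due to Kazandjian, Mohsen and Pozzoli (2026)~\cite{KMP}, and exact controllability to Abdelgalil and Georgiou (2026)~\cite{AG}. Our problem differs in that concavity puts one-sided constraints on the potential, so that a control cannot be undone by changing its sign, and in that the economy has a gradient form only in a limit.

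The constraints are overcome as follows. Since the Central Bank takes consumption as given, concavity in effect restricts its objective only at each fixed level of consumption. Along a cycle, consumption can then serve as a clock, switching one set of incentives off and another on. During the part of the cycle in which consumption and the utility value of capital move in the same direction, suitable concave incentives make neighboring paths \emph{rotate} about the cycle. A rotation can be undone by continuing it, and this restores the freedom that concavity removed.

\section{The Modified Ramsey--Cass--Koopmans System}

\subsection{The Dynamical System}

We keep the assumptions of~\cite{PB}: $u'>0$, $u''<0$, $f(0)=0$, $f''<0$, $f'$ maps $(0,\infty)$ onto $(0,\infty)$, $g(0)=0$ and $g'(0)\neq0$. Throughout, $f$ and $u$ are $C^\infty$ on $(0,\infty)$, $g$ is $C^\infty$, and
\[
a:=\rho-n>0 .
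\]
The position $m$ of the Central Bank ranges over an interval $I$, with $0$ in its interior, on which $g$ is Lipschitz. Any compact interval will do, and so will $\R$ when $g(m)=m$. The household chooses $c$ to maximize $\int_0^\infty e^{-at}u(c)\,dt$, and the Central Bank chooses $m$ to maximize $\int_0^\infty e^{-at}W(k,c,m)\,dt$. With $\sigma(c):=-u'(c)/u''(c)$, the resource constraint and the first-order conditions are
\begin{align}
\dot k&=f(k)+k\,g(m)-(n+\delta)k-c,
&\dot c&=\sigma(c)\bigl(f'(k)+g(m)-\delta-\rho\bigr),\label{eq:house}\\
0&=W_m+\lambda k\,g'(m),
&\dot\lambda&=\bigl(\rho+\delta-f'(k)-g(m)\bigr)\lambda-W_k.\label{eq:bank}
\end{align}
A point $X=(k,c,m)$ with $k,c>0$ is \emph{regular} if $g'(m)\neq0$ and $\Omega:=W_{mm}-g''W_m/g'\neq0$. On the regular set, eliminating $\lambda$ gives a smooth vector field in $X$ \cite[Corollary 4.5]{PB}. Its third component is the Central Bank's \emph{rule}, and its solutions are the \emph{trajectories}. Adding a function of $c$ to $W$ does not change the rule.

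Let $X^*=(k^*,c^*,0)$, where $f'(k^*)=\delta+\rho$ and $c^*=f(k^*)-(n+\delta)k^*>0$. The quantity that governs the linear theory is
\[
D=\sigma(c^*)-ak^*+(k^*)^2f''(k^*).
\]

\begin{Def}
An objective $W\in C^\infty(\R^3)$ is \emph{admissible} if $\nabla^2W\leq-\ell\,\Id$ on $\R^3$ for some $\ell>0$, and $W_k(X^*)=W_m(X^*)=0$.
\end{Def}

This is a global form of the condition in~\cite{PB}, which is imposed at $X^*$ only. Each second-order structure allowed there is the Hessian of an admissible quadratic.

\subsection{Notation}

We use the coordinates $\Xi(k,c,m)=(z,y,w)$ given by
\[
z:=\log\frac{k\,u'(c)}{k^*u'(c^*)},\qquad y:=\log\frac{u'(c^*)}{u'(c)},\qquad w:=f'(k)+g(m)-\delta-\rho .
\]
Thus $z$ measures the utility value of capital, $y$ is an increasing function of consumption, and $w$ is the excess return. The map $\Xi$ is a local diffeomorphism wherever $g'\neq0$. Put
\[
\phi(z,y):=\frac{f(k)-kf'(k)+ak-c}{k}.
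\]
Since $k=k^*e^{z+y}$ and $dc/dy=\sigma(c)$,
\begin{equation}
\phi_z=a-\phi-kf''(k),\qquad \phi_y=\phi_z-\frac{\sigma(c)}{k},\qquad \phi(0,0)=0,\qquad \phi_y(0,0)=-\frac{D}{k^*}.
\label{eq:phi}
\end{equation}

\begin{lem}
\label{lem:canonical}
Near a regular point write $W=L\circ\Xi$, put $p:=-L_w$, and regard $H:=L+pw$ as a function of $(z,y,p)$. Then $p=\lambda k$, and \eqref{eq:house}--\eqref{eq:bank} become
\begin{equation}
\dot z=\phi(z,y),\qquad \dot y=H_p,\qquad \dot p=(a-\phi_z)\,p-H_z .
\label{eq:canonical}
\end{equation}
\end{lem}

\begin{proof}
We have $L_{ww}=\Omega/(g')^2\neq0$, so $(z,y,p)$ are local coordinates, with $H_p=w$ and $H_z=L_z$. Equations \eqref{eq:house} read $\dot y=w$ and $\dot k/k=w+\phi$, which gives the first two equations. Since $W_m=L_wg'$, the first equation of \eqref{eq:bank} is $p=\lambda k$. The second then reads $\dot p=\phi p-kW_k$, where $kW_k=L_z-kf''p$. Now use \eqref{eq:phi}.
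\end{proof}

\subsection{Optimality}

A trajectory on $[0,\infty)$ is an \emph{open-loop Nash equilibrium} if neither agent can raise its payoff by changing its own control, given $k(0)$ and the time path of the other's control. Deviations are required only to keep $k\geq0$, $c>0$ and $m\in I$. The term $k\,g(m)$ makes the Central Bank's problem non-concave, so the first-order conditions are not automatically sufficient. The following variant of Mangasarian's argument~\cite{Mangasarian} will be enough. We write $\nabla_{km}$ for derivatives in $(k,m)$ at fixed $c$, and fix a small compact neighborhood $U_0$ of $X^*$ on which $\Xi$ is a diffeomorphism.

\begin{lem}
\label{lem:nash}
There is a constant $C_0$, independent of $W$, with the following property. Let $W$ be admissible, with $\nabla^2_{km}W\leq-\ell\,\Id$ everywhere for some $\ell>0$. A trajectory that stays in $U_0$ and has $C_0|\lambda(t)|\leq\ell/4$ for all $t\geq0$ is an open-loop Nash equilibrium.
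\end{lem}

\begin{proof}
Let $\Delta$ denote the value along a deviation minus the value along the trajectory. For the household, put $\pi:=e^{-at}u'(c)$, so that $\dot\pi=-(f'+g-n-\delta)\pi$. Concavity of $u$ and $f$ gives
\[
e^{-at}\Delta u\leq\pi\,\Delta c\leq-\frac{d}{dt}(\pi\,\Delta k).
\]
The gain up to time $t$ is at most $-\pi\Delta k\leq\pi k$, which tends to zero.

For the Central Bank, consider the first-order Taylor remainder of $f(k)+kg(m)$ about a point of $U_0$,
\[
\bigl(\Delta f-f'(k)\Delta k\bigr)+\Delta k\,\Delta g+k\bigl(\Delta g-g'(m)\Delta m\bigr).
\]
Its absolute value is at most $C_0\bigl((\Delta k)^2+(\Delta m)^2\bigr)$ on all of $[0,\infty)\times I$, because $f$ and $g$ are smooth near the base point, $f$ grows at most linearly, and $g$ is Lipschitz. By \eqref{eq:bank}, the Hamiltonian $W+\lambda\dot k$ has $(k,m)$-gradient $(a\lambda-\dot\lambda,0)$ along the trajectory. The bound on $\lambda$ therefore gives $\Delta W+\lambda\Delta\dot k\leq(a\lambda-\dot\lambda)\Delta k$, and the gain up to time $t$ is at most $-e^{-at}\lambda\Delta k$.

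Strong concavity gives $W\leq C-k^2/C$ for some $C>0$, so the payoff of the deviation exists in $[-\infty,\infty)$. If $\int_0^\infty e^{-at}(\Delta k)^2dt$ diverges, that payoff is $-\infty$. If it converges, then $e^{-at}\lambda\Delta k\to0$ along a sequence of times, and the gain is at most zero.
\end{proof}

\section{Impossibility}

We begin with the two circumstances in which no attractor can exist.

\subsection{Rigid Economies}

\begin{Def}
The economy is \emph{rigid} if $k\,u'\bigl(f(k)-kf'(k)+ak\bigr)$ is constant for $k$ near $k^*$. Equivalently, $\phi(0,y)=0$ for all $y$ near $0$.
\end{Def}

Both statements say that the curves $\phi=0$ and $z=0$ coincide near the steady state. Since $f-kf'+ak$ is strictly increasing, rigidity determines $u$ near $c^*$ up to a positive affine transformation. By \eqref{eq:phi} it implies $D=0$. If $f(k)=k^\alpha$ and $u'(c)=c^{-\theta}$, rigidity would make $(1-\alpha)k^\alpha+ak$ a multiple of $k^{1/\theta}$ on an interval, which is impossible for $0<\alpha<1$ and $a>0$.

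\begin{prop}
\label{prop:rigid}
In a rigid economy there is a neighborhood of $X^*$ such that, under any policy $m(t)$, every solution of \eqref{eq:house} remaining in it for all $t\geq0$ lies on the surface $z=0$.
\end{prop}

\begin{proof}
By \eqref{eq:phi}, $\phi_z>a$ on a small box about the origin, and $\phi(0,y)=0$ there. Hence $|z(t)|\geq e^{at}|z(0)|$ while the solution stays in the box.
\end{proof}

\subsection{The Trace Away from the Rest Point}

The next result extends Theorem 5.2 of~\cite{PB}, for $\rho>n$.

\begin{prop}
\label{prop:blind}
Let $\mathcal K$ be a compact set of regular points on which $g'W_{mc}/\Omega\leq0$, as is the case if $W$ does not depend on consumption. The initial states whose trajectories remain in $\mathcal K$ for all $t\geq0$ have Lebesgue measure zero.
\end{prop}

\begin{proof}
The divergence of \eqref{eq:canonical} is $a+(\partial_y-\partial_z)H_p$. The derivative $\partial_y-\partial_z$ holds $k$ and $p$ fixed and moves $c$ at the rate $\sigma(c)$. From $W_m+pg'(m)=0$ we get $\partial m/\partial c=-W_{mc}/\Omega$. As $H_p=w$, the divergence is
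\[
a-\sigma(c)\,g'(m)\,W_{mc}/\Omega\;\geq\;a .
\]
The volume $|dz\,dy\,dp|$ has a smooth positive density on the regular set. At time $t$ the image of the set in question has at least $e^{at}$ times its original volume, and lies in $\mathcal K$. The original volume is therefore zero.
\end{proof}

\section{Controllability}
\label{sec:control}

This section concerns only differential equations in the plane. Discs are closed and centered at the origin, $\nabla$ is the gradient in $q=(q_1,q_2)$, and a prime is $d/ds$. Closeness and convergence of maps refer to the $C^\infty$ topology on compact sets.

\subsection{Exact Correction}

We use the Nash--Moser theorem in the following form \cite[Part III, Theorem 1.1.3]{Hamilton}: \emph{a smooth tame map from an open subset of a tame Fr\'echet space to a tame Fr\'echet space is locally surjective if its derivative has a smooth tame family of right inverses.} Spaces of smooth functions on compact manifolds with boundary are tame. Products, derivatives, compositions and inverses of diffeomorphisms are smooth tame operations \cite[Part II]{Hamilton}. So is solving an ordinary differential equation over a compact time interval. Indeed, on $C^1$-bounded sets of vector fields $V$, Gronwall's inequality and interpolation bound the $C^j$ norm of the flow by $C_j(1+\|V\|_{C^j})$, and variation of constants expresses the derivatives with respect to $V$ through the operations just listed.

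Let $\nu\in\{2,3\}$. Write $\hat q=q$ if $\nu=2$ and $\hat q=(q,q_3)$ if $\nu=3$. We consider systems
\begin{equation}
\hat q\,'=\mathcal V\bigl(q,s,\nabla h(q,s)\bigr),\qquad 0\leq s\leq s_1,
\label{eq:control}
\end{equation}
in which the control is the function $h$, and $\mathcal V$ is close to
\[
\mathcal V_0(q,s,v)=\Lambda(s)q+\hat M(s)v ,
\]
with smooth $\nu\times2$ matrices $\Lambda$ and $\hat M$. Let $\hat G(s)$ be the $\nu\times\nu$ fundamental matrix of $\hat q\,'=\Lambda q$, and let $G(s)$ be its upper left $2\times2$ block.

\begin{lem}
\label{lem:correction}
Suppose that the matrices $\mathcal N(s):=\hat G(s)^{-1}\hat M(s)G(s)^{-\tp}$ span $\R^{\nu\times2}$ as $s$ ranges over an open set $\mathcal J\subset(0,s_1)$. For each disc $B$ there is a disc $B'$ such that the following holds for every $\eta>0$. If $\mathcal V$ is close enough to $\mathcal V_0$, and $Y:B\to\R^\nu$ is close enough to $q\mapsto\hat G(s_1)(q,0)$, then there is a smooth $h$, compactly supported in $B'\times\mathcal J$ and with $\|h\|_{C^2}<\eta$, for which \eqref{eq:control} carries $(q,0)$ to $Y(q)$ for every $q\in B$. (For $\nu=2$, read $q$ for $(q,0)$.)
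\end{lem}

\begin{proof}
Take $\hat G(s)^{-1}\hat q$ as the new variable, also in the argument of $h$. The right side still does not involve $q_3$, and we are reduced to $\mathcal V_0=\mathcal N(s)v$ and $\hat G=\Id$. Choose $\chi_1,\dots,\chi_{2\nu}\in C_c^\infty(\mathcal J)$ so that the matrices $\int\chi_j\mathcal N\,ds$ form a basis. Let $\chi_0(q,s)$ be compactly supported in $3B\times\mathcal J$ and equal to $1$ on $2B\times\bigcup_j\operatorname{supp}\chi_j$. Regard $4B$ as part of a large flat torus $\mathbb T^2$. After cutting it off outside a neighborhood of $\{q\in2B,\ |v|\leq1\}$, we may regard $\mathcal E:=\mathcal V-\mathcal V_0$ as a smooth function on $\mathbb T^2\times[0,s_1]\times\mathbb T^2$.

For $\mathcal E$ and $h\in C^\infty(\mathbb T^2\times[0,s_1])$ near zero, let $P(\mathcal E,h)\in C^\infty(B,\R^\nu)$ be the endpoint map under the control $\chi_0h$. This map is smooth tame. Solutions from $B$ stay in the interior of $2B$ with $|v|<1$, so the cutoff of $\mathcal E$ does not affect them. Let $\Phi_s$ be the flow in $q$, and $Z_s(q)$ the $\nu\times\nu$ Jacobian of the flow in $\hat q$. By variation of constants, the derivative of $P$ in the direction $\sum_j\chi_j(s)\,\psi_j\circ\Phi_s^{-1}$ is, on $B$,
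\[
Z_{s_1}\sum_j\mathcal N_j(q)\nabla\psi_j(q),\qquad
\mathcal N_j(q):=\int\chi_j(s)\,Z_s^{-1}\,\mathcal V_v\,(d\Phi_s)^{-\tp}\,ds,
\]
where $\mathcal V_v$ is evaluated along the solution from $q$. For $(\mathcal E,h)$ near zero the $\mathcal N_j(q)$ form a basis at every $q\in\mathbb T^2$. Let $b_{ji}(q)$ be the coefficients, in this basis, of the matrix whose only nonzero entry is a $1$ in position $(i,1)$. Given $\varphi=(\varphi_1,\dots,\varphi_\nu)$, put $\psi_j:=\sum_ib_{ji}\varphi_i$. Then
\[
\sum_j\mathcal N_j\nabla\psi_j=\frac{\partial\varphi}{\partial q_1}+\sum_{i,j}\varphi_i\,\mathcal N_j\nabla b_{ji},
\]
which is a linear \emph{ordinary} differential operator in $q_1$.

To attain a prescribed variation of $P$, extend that variation to $\mathbb T^2$ by Seeley's linear extension operator~\cite{Seeley}, which is bounded in every $C^j$ norm, and multiply by $Z_{s_1}^{-1}$. Solve the resulting ordinary differential equation on a strip containing $2B$, with $\varphi=0$ on $q_1=0$, and multiply $\varphi$ by a fixed cutoff equal to $1$ near $B$. This is a smooth tame family $\mathcal R$ of right inverses of $\partial_hP$. The derivative of $(\mathcal E,h)\mapsto(\mathcal E,P(\mathcal E,h))$ then has the smooth tame right inverse
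\[
(\mathcal E_1,Y_1)\mapsto\bigl(\mathcal E_1,\ \mathcal R(Y_1-\partial_{\mathcal E}P\,\mathcal E_1)\bigr).
\]
Apply the Nash--Moser theorem on a neighborhood of zero so small that the control, in the original variables, has $C^2$ norm less than $\eta$.
\end{proof}

\subsection{Controls Compatible with Concavity}

Fix
\begin{equation}
M=\begin{pmatrix}0&-\beta_1\\-1&-\beta_2\end{pmatrix},\qquad\beta_1>1,\quad\beta_2\in\R .
\label{eq:M}
\end{equation}

\begin{Def}
A \emph{pulse} is a smooth function $K(q,s)$ on $\R^2\times[0,1]$ that vanishes for $s$ near $0$ and $1$, has bounded Hessian in $q$, and satisfies
\[
K_{q_1q_1}\leq0\leq K_{q_2q_2}.
\]
We write $\Phi^K$ for the time-one map of $q'=M\nabla K$.
\end{Def}

The two inequalities are what will make the objective concave. Pulses can be run in succession after rescaling time, which multiplies each by a positive constant. Hence the diffeomorphisms $\Phi^K$ are closed under composition.

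\begin{lem}
\label{lem:loop}
There is a pulse $K=\frac12q^\tp S(s)q$, whose fundamental matrix $G(s)$ has $G(1)=\Id$, and an open set $\mathcal J$, such that the two inequalities are strict on the closure of $\mathcal J$ and the matrices $G(s)^{-1}MG(s)^{-\tp}$, $s\in\mathcal J$, span $\R^{2\times2}$.
\end{lem}

We call such a pulse a \emph{loop}.

\begin{proof}
Let $\mathcal S$ be the set of symmetric matrices with $S_{11}<0<S_{22}$ and $(1+\beta_1)S_{12}+\beta_2S_{22}=0$. For $S\in\mathcal S$,
\[
\operatorname{tr}(MS)=0,\qquad\det(MS)=-\beta_1\det S>0 ,
\]
so $e^{tMS}$ is periodic in $t$. The finite products of such matrices with $t>0$ therefore form a group $\mathcal G$.

The matrices $MS$ span a plane in $\mathfrak{sl}_2(\R)$. This plane generates $\mathfrak{sl}_2(\R)$ as a Lie algebra, because $\operatorname{ad}(MS)$ has no real eigenvalue on $\mathfrak{sl}_2(\R)/\R MS$. The span of $\{G^{-1}MG^{-\tp}:G\in\mathcal G\}$ is invariant under $\mathcal G$, and hence under $N\mapsto AN+NA^\tp$ for every $A\in\mathfrak{sl}_2(\R)$. This action annihilates the skew matrices and is irreducible on the symmetric ones. The symmetric part of $M$ is nonzero, so the span contains all symmetric matrices. The skew part of $M$ is nonzero because $\beta_1\neq1$, so the span is $\R^{2\times2}$.

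Choose $G_1,\dots,G_4\in\mathcal G$ giving a basis. Since $\mathcal G$ is a group, there is a finite sum $S(s)=\sum_ib_i(s)S_i$, with $S_i\in\mathcal S$ and bump functions $b_i\geq0$ of disjoint supports, for which $G(s)$ runs from $\Id$ through $G_1,\dots,G_4$ and back to $\Id$. Each $G_j$ is a limit of values taken at times when some $b_i>0$, so four such times also give a basis. Let $\mathcal J$ be a small neighborhood of these times.
\end{proof}

\begin{prop}
\label{prop:pulses}
For every orientation-preserving diffeomorphism $F$ of $\R^2$ and every compact set $\mathcal K$, there is a pulse with $\Phi^K=F$ on $\mathcal K$.
\end{prop}

\begin{proof}
There is a smooth path $F_t$ of diffeomorphisms from the identity to $F$: translate so that $F(0)=0$, deform $F$ to its linear part through $F(tq)/t$, and use the connectedness of $GL_2^+(\R)$. Take a disc $B$ containing every $F_t(\mathcal K)$. For large $N$, all the maps $F_{(j+1)/N}\circ F_{j/N}^{-1}$ are close to the identity on $B$. Apply Lemma~\ref{lem:correction} to a loop, with $\nu=2$ and $\mathcal V=\mathcal V_0=M(S(s)q+v)$. Each of these maps is then produced on $B$ by the loop plus a small $h$. The sum is a pulse, since the inequalities are strict on the closure of $\mathcal J$. Run these $N$ pulses in succession.
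\end{proof}

\section{Policy-Induced Dynamics}

Throughout this section the economy is not rigid, $T>0$ is fixed, and $\omega:=2\pi/T$.

\subsection{A Linear Cycle}

Near $X^*$ the stationary points of \eqref{eq:house} form the curve $\phi=w=0$, on which $z$ is a function of $y$ with derivative $-\phi_y/\phi_z$. This function is not identically zero near $y=0$. Hence there are stationary points $\bar X=(\bar k,\bar c,\bar m)$, arbitrarily close to $X^*$, with $\bar c\neq c^*$ and $\phi_y\neq0$. We call them \emph{base points}.

Given a base point, translate $(z,y)$ so that $\Xi(\bar X)=0$, and let $\zeta$ and $d\neq0$ be the values of $\phi_z$ and $\phi_y$ there. Define real numbers $e_1,e_2$ by
\begin{equation}
(i\omega+\zeta-a)(i\omega-e_1)+e_2=\frac{d}{i\omega-\zeta};
\label{eq:e}
\end{equation}
the imaginary part determines $e_1$ and the real part $e_2$. The functions
\[
L_0:=-\tfrac12z^2-\tfrac12(w-e_1y)^2+e_2yz,\qquad H_0:=\tfrac12p^2-\tfrac12z^2+y(e_1p+e_2z)
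\]
correspond under Lemma~\ref{lem:canonical}. We first insert $L_0$ into a given objective. For this we use the usual logarithmic cutoff on $\R^2$: $\kappa_R(q):=\kappa(\log|q|/\log R)$, where $\kappa$ is smooth, takes values in $[0,1]$, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$. For $R\geq e$,
\begin{equation}
\kappa_R=1\ \text{ for }|q|\leq R,\qquad\kappa_R=0\ \text{ for }|q|\geq R^2,\qquad|\nabla^j\kappa_R|\leq\frac{C}{|q|^j\log R}\quad(j=1,2).
\label{eq:cutoff}
\end{equation}

\begin{lem}
\label{lem:graft}
Let $W^0$ be admissible and let $U$ be a neighborhood of $X^*$. There are a base point $\bar X$ in the interior of $U$ and a smooth function $W^1$ such that $W^1-W^0$ has compact support in $U\setminus\{c=c^*\}$, the Hessian $\nabla^2_{km}W^1$ is uniformly negative definite on $\R^3$, and $W^1-L_0\circ\Xi$ depends only on $c$ near $\bar X$.
\end{lem}

\begin{proof}
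The function $V:=L_0\circ\Xi$ is defined for every stationary point $\bar X$ near $X^*$, and depends smoothly on it. For $\bar X=X^*$ we have $\nabla_{km}V(X^*)=0$ and $\nabla_{km}^2V(X^*)<0$. So for some $\ell>0$, and all $\bar X$ near $X^*$, we have $\nabla^2_{km}V\leq-2\ell\,\Id$ on a fixed neighborhood of $X^*$ and $\nabla^2_{km}W^0\leq-2\ell\,\Id$ everywhere. Put
\[
\xi:=(k-k^*,m),\qquad V^1:=(V-W^0)(k,c,m)-(V-W^0)(k^*,c,0).
\]
Given $R$, if $\bar X$ is close enough to $X^*$ and $c$ to $c^*$, then $|\nabla_{km}V^1|\leq R^{-2}$ at $\xi=0$. It follows that $|\nabla_{km}V^1|\leq C|\xi|$ and $|V^1|\leq C|\xi|^2$ for $R^{-2}\leq|\xi|\leq R^{-1}$, with $C$ independent of $R$. Let
\[
W^1:=W^0+\chi(c)\,\kappa_R(R^3\xi)\,V^1,
\]
where $0\leq\chi\leq1$ equals $1$ near $\bar c$ and is supported in a short interval that omits $c^*$. By \eqref{eq:cutoff}, $\nabla^2_{km}W^1$ is a convex combination of $\nabla^2_{km}W^0$ and $\nabla^2_{km}V$, up to an error $O(1/\log R)$. Choose first $R$ large, and then $\bar X$ close to $X^*$, with $|(\bar k-k^*,\bar m)|<R^{-2}$.
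\end{proof}

Fix this base point. For a Hamiltonian of the form $\varepsilon^2H(\cdot/\varepsilon)$, measure $x=(z,y,p)$ in units of $\varepsilon$. Then \eqref{eq:canonical} becomes
\begin{equation}
\dot z=\zeta z+dy+O(\varepsilon),\qquad\dot y=H_p,\qquad\dot p=(a-\zeta)p-H_z+O(\varepsilon).
\label{eq:scaled}
\end{equation}
The errors do not involve $H$, and are $O(\varepsilon)$ with all their derivatives on compact sets. For $H=H_0$ and $\varepsilon=0$ this is a linear system $\dot x=Jx$. By \eqref{eq:e} it has the $T$-periodic solution
\[
x^0(t)=(z^0,y^0,p^0)(t):=\operatorname{Im}\Bigl[e^{i\omega t}\Bigl(\frac{d}{i\omega-\zeta},\ 1,\ i\omega-e_1\Bigr)\Bigr],\qquad y^0(t)=\sin\omega t .
\]
At $t=T/4$, $\dot y^0$ changes sign while $\dot z^0=d\omega^2/(\zeta^2+\omega^2)\neq0$. Hence $\dot z^0/\dot y^0\to+\infty$ on one side of $T/4$. We fix a nondegenerate compact interval $\mathcal I\subset(0,T/2)\setminus\{T/4\}$ on which
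\begin{equation}
\dot z^0/\dot y^0>1 .
\label{eq:comove}
\end{equation}

\begin{rem}
The sign of $d$ decides only whether $\mathcal I$ comes just before or just after the peak of consumption. This is why the sign of $D$ plays no part in what follows.
\end{rem}

\subsection{Motion Around the Cycle}

Let $r>0$ be small, and let $t$ be a phase at which $\dot y^0(t)\neq0$. We give a nearby path the coordinates $\hat q=(q_1,q_2,q_3)$ at phase $t$ if it passes through $x^0(t)+r(q_1,0,q_2)$ at time $t+rq_3$. To first order in $r$, its displacement from the cycle at time $t$ is $rE(t)\hat q$, where
\[
E(t)\hat q:=(q_1,0,q_2)^\tp-q_3\,\dot x^0(t).
\]
The linearized passage from phase $0$ to phase $t$ is therefore
\[
A(t):=E(t)^{-1}e^{tJ}E(0).
\]
It fixes $(0,0,1)^\tp$, and $\det A(T)>0$ since $E(T)=E(0)$. Because the dynamics are autonomous, every passage map below has the form $(q,q_3)\mapsto(\Phi(q),q_3+\psi(q))$.

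For $t\in\mathcal I$, define $\mu(t)\in\R^2$ by writing the $z$-component of $e^{tJ}E(0)\hat q$ as
\begin{equation}
\dot z^0(t)\bigl(\mu(t)\cdot q-q_3\bigr).
\label{eq:mu}
\end{equation}
If $\mu$ were constant, the first rows of the matrices $e^{tJ}$, $t\in\mathcal I$, would all be parallel. Differentiating, the first row $(\zeta,d,0)$ of $J$ would be parallel to $(1,0,0)$, contrary to $d\neq0$. We may thus fix $t_1<\dots<t_5$ in the interior of $\mathcal I$ with distinct values $\mu_j:=\mu(t_j)$.

We shall apply one pulse at each of these five phases. Call $[2j-2,2j-1]$ the $j$-th \emph{window}, and let $\bar t:[0,9]\to\mathcal I$ be smooth, nondecreasing, and equal to $t_j$ on the $j$-th window. Given five pulses, let $K(q,s)$ equal the $j$-th pulse, translated in $s$, on the $j$-th window, and zero elsewhere. Let $\chi_*(s)$ be smooth, supported in the windows, and equal to $1$ wherever $K(\cdot,s)\not\equiv0$. The \emph{limit system} is
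\begin{equation}
\hat q\,'=E(\bar t)^{-1}\Bigl[\bar t\,'(s)\,J(q_1,0,q_2)^\tp+\chi_*(s)\,(0,v_2,-v_1)^\tp\Bigr],\qquad v=\nabla(K+h).
\label{eq:limit}
\end{equation}
Between the windows $j$ and $j+1$ it produces the linear passage $A(t_{j+1})A(t_j)^{-1}$. On the $j$-th window, with $h=0$, it is
\begin{equation}
\hat q\,'=\begin{pmatrix}0&-\dot z^0/\dot y^0\\-1&-\dot p^0/\dot y^0\\0&-1/\dot y^0\end{pmatrix}_{t=t_j}\nabla K .
\label{eq:window}
\end{equation}
By \eqref{eq:comove} the upper block has the form \eqref{eq:M}, so Section~\ref{sec:control} applies to each window. Let $\Psi$ be the map from $s=0$ to $s=9$ defined by \eqref{eq:limit} with $h=0$.

\begin{lem}
\label{lem:five}
Let $F$ be an orientation-preserving diffeomorphism of $\R^2$ and $B_0$ a disc. There are five pulses, of which the first two are loops, such that:
\begin{enumerate}
\item[(a)] $A(T)A(t_5)^{-1}\circ\Psi\circ A(t_1)$ sends $(q,q_3)$ to $(F(q),q_3)$ for all $q\in B_0$;
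\item[(b)] on $0\leq s\leq3$, system \eqref{eq:limit} satisfies the hypothesis of Lemma~\ref{lem:correction} with $\nu=3$, where $\mathcal J$ is the union of the open sets of the two loops.
\end{enumerate}
\end{lem}

\begin{proof}
System \eqref{eq:window} conserves $q_1-q_3\dot z^0(t_j)$, which is the $z$-component of $E(t_j)\hat q$. By \eqref{eq:mu}, the map of the $j$-th window, conjugated back to phase $0$ by $A(t_j)$, is
\[
P_j(q,q_3)=\bigl(\Phi_j(q),\ q_3+\mu_j\cdot(\Phi_j(q)-q)\bigr).
\]
By Proposition~\ref{prop:pulses}, $\Phi_j$ can be made to agree with any orientation-preserving diffeomorphism on any compact set. For a loop, $P_j$ is the identity. The map in (a) is therefore $A(T)P_5P_4P_3$.

Write $A(T)^{-1}(F(q),0)=(F_3(q),\psi(q))$. Then $F_3$ is an orientation-preserving diffeomorphism, since $\det A(T)>0$. We take $\Phi_3=F_1$, $\Phi_4=F_2\circ F_1^{-1}$ and $\Phi_5=F_3\circ F_2^{-1}$ on the relevant compact sets, with $F_1,F_2$ to be chosen. Statement (a) becomes
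\[
(\mu_3-\mu_4)\cdot F_1+(\mu_4-\mu_5)\cdot F_2=\tilde\psi\quad\text{on }B_0,
\]
where $\tilde\psi$ is a compactly supported smooth function equal to $\psi+\mu_3\cdot q-\mu_5\cdot F_3$ on $B_0$. Both differences are nonzero, so there is $G_0\in GL_2^+(\R)$ with $G_0^\tp(\mu_4-\mu_5)=-(\mu_3-\mu_4)$. The equation is solved by
\[
F_1(q):=Nq+\tilde\psi(q)\frac{\mu_3-\mu_4}{|\mu_3-\mu_4|^2},\qquad F_2(q):=NG_0\,q,
\]
which are orientation-preserving diffeomorphisms for large $N$.

For (b), $K$ is quadratic on $[0,3]$, so the system there has the form $\mathcal V_0$. By the conservation law, for $s$ in the window $j\in\{1,2\}$ the columns of $\mathcal N(s)$ lie in the plane $A(t_1)\{q_3=\mu_j\cdot q\}$, which is a graph over $q$. The upper blocks of these matrices are those of Lemma~\ref{lem:loop}, up to a fixed congruence, and so span $\R^{2\times2}$. Thus the $j$-th window supplies all $3\times2$ matrices with columns in that plane. The two planes are distinct because $\mu_1\neq\mu_2$, so together they supply $\R^{3\times2}$.
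\end{proof}

\subsection{Existence of a Realizing Objective}

\begin{thm}[Realization]
\label{thm:main}
Suppose that $\rho>n$ and that the economy is not rigid. Let $F$ be a smooth orientation-preserving embedding of the closed unit disc $\mathbb D$ in $\R^2$, let $T>0$, let $U$ be a neighborhood of $X^*$, and let $W^0$ be any admissible objective. There are an admissible objective $W$, a level $\bar c$, and an affine bijection $\iota$ from $\R^2$ to the plane $c=\bar c$, with the following properties.
\begin{enumerate}
\item[(a)] For every $q\in\mathbb D$, the trajectory with $X(0)=\iota(q)$ stays in the regular part of $U$ on $[0,T]$, and
\[
X(T)=\iota\bigl(F(q)\bigr).
\]
The times $0$ and $T$ are consecutive upward crossings of $c=\bar c$, with $\dot c>0$ at both.
\item[(b)] If $F^j(q)\in\mathbb D$ for all $j\geq0$, this trajectory is an open-loop Nash equilibrium. It satisfies both transversality conditions, $e^{-at}u'(c)k\to0$ and $e^{-at}\lambda k\to0$.
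\item[(c)] The rule of $W$ coincides with the rule of $W^0$ outside $U$ and on a smaller neighborhood of $X^*$.
\end{enumerate}
\end{thm}

\begin{proof}
We may assume $U\subset U_0$. An orientation-preserving embedding of the disc extends to a diffeomorphism of the plane~\cite{Palais}, which we also call $F$. Take $\bar X$ and $W^1$ from Lemma~\ref{lem:graft}. Choose a disc $B$ such that $A(t_1)(\mathbb D\times\R)$ lies in the interior of $B\times\R$, and a disc $B_0$ such that $A(t_1)^{-1}(B\times\R)$ lies in the interior of $B_0\times\R$. Take $K$ from Lemma~\ref{lem:five}. All remaining choices depend on one parameter $\tau\to0$:
\[
R:=e^{1/\tau^2},\qquad r:=\tau^2R^{-2},\qquad\varepsilon:=r^2,\qquad t_\tau(s):=\bar t(s)+\tau s .
\]
Constants $C$ below do not depend on $\tau$.

\emph{The Hamiltonian.} For small $\tau$, the function $t_\tau$ has positive derivative and takes values in $\mathcal I$. Hence
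\begin{equation}
x=x^0\bigl(t_\tau(s)\bigr)+r(q_1,0,q_2)
\label{eq:chart}
\end{equation}
defines coordinates $(q,s)$ on a slab, with $s$ a function of $y$ alone. On this slab put
\[
H:=H_0+\frac{r^2}{\tau}\,\kappa_R(q)\bigl(K(q,s)+h(q,s)\bigr),
\]
and put $H:=H_0$ elsewhere. Here $h$, to be chosen, is supported in the set $B'\times\mathcal J$ given by Lemmas~\ref{lem:correction} and~\ref{lem:five}(b). We require $\|h\|_{C^2}<\eta$, with $\eta$ fixed so small that $K+h$ is still a pulse on each window. The function $H$ is smooth. It differs from $H_0$ only within distance $rR^2=\tau^2$ of the arc $x^0(t_\tau([0,9]))$. The other arc of the cycle in the slab lies at a fixed positive distance from this one, and is not affected.

\emph{The motion in the slab.} For bounded $q$ and small $\tau$ we have $\kappa_R=1$, and \eqref{eq:scaled} reads $\dot x=\dot x^0(t_\tau)+r\Upsilon$, where
\[
\Upsilon=J(q_1,0,q_2)^\tp+\tau^{-1}\chi_*(s)(0,v_2,-v_1)^\tp+O(\varepsilon/r),\qquad v=\nabla(K+h).
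\]
The point \eqref{eq:chart} is reached at time $t_\tau+rq_3$. Differentiating \eqref{eq:chart} in $s$ therefore gives $E(t_\tau)\hat q\,'=(t_\tau'+rq_3')\Upsilon$. The $y$-component of this equation determines $q_3'$, and we obtain
\begin{equation}
\hat q\,'=\frac{t_\tau'}{1+r\Upsilon_2/\dot y^0(t_\tau)}\,E(t_\tau)^{-1}\Upsilon ,
\label{eq:true}
\end{equation}
where $\Upsilon_2$ is the $y$-component of $\Upsilon$. On the support of $\chi_*$ we have $t_\tau'=\tau$. Also $r/\tau\to0$ and $\varepsilon/r\to0$. So the right side of \eqref{eq:true}, as a function of $(q,s,v)$, converges to that of \eqref{eq:limit} with all derivatives on compact sets.

\emph{The exact return.} Define
\[
\iota(q):=\Xi^{-1}\bigl(\varepsilon z^0(0),0,\varepsilon\omega\bigr)+\varepsilon r\,(d\Xi_{\bar X})^{-1}(q_1,0,q_2)^\tp .
\]
This is an affine bijection onto $c=\bar c$. On that plane $p=w$, and $p^0(0)=\omega$. Hence $\iota(q)$ has coordinates $q+O(\varepsilon)$ at phase $0$ or $T$, with all derivatives on compact sets.

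Let $\mathcal A_\tau$ be the passage map of \eqref{eq:scaled} from the plane at phase $0$, parametrized by $\iota$, to $s=0$. Let $\mathcal B_\tau$ be the passage map from $s=3$ to the plane at phase $T$, again parametrized by $\iota$. Both include the coordinate $q_3$, and neither depends on $h$. Before $s=0$ and after $s=9$, the passages are maps between transverse planes for a vector field within $O(\varepsilon)$ of $Jx$, magnified by $1/r$. Since $\varepsilon/r\to0$, they converge to the linearized passages. Together with \eqref{eq:true}, this shows that $\mathcal A_\tau$ and $\mathcal B_\tau$ converge on compact sets to the corresponding diffeomorphisms of the limit system, and so do their inverses. By Lemma~\ref{lem:five}(a),
\[
Y_\tau:=\mathcal B_\tau^{-1}\circ(F\times\mathrm{id})\circ\mathcal A_\tau^{-1}
\]
converges on $B\times\{0\}$ to the linear map produced by \eqref{eq:limit} on $[0,3]$ with $h=0$.

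For small $\tau$, Lemma~\ref{lem:correction} now gives an $h$ for which the passage map of \eqref{eq:true} on $[0,3]$ equals $Y_\tau$ on $B\times\{0\}$, and hence on $B\times\R$. The full revolution then sends $(q,0)$ to $(F(q),0)$ for every $q\in\mathbb D$. The last coordinate says that the revolution takes time exactly $T$. These paths stay within $O(r)$ of the cycle, which crosses $y=0$ transversally at phases $0$, $T/2$ and $T$, where $H=H_0$. So there is no upward crossing in between.

\emph{Concavity.} Since $K+h$ has bounded Hessian, \eqref{eq:cutoff} gives
\[
\nabla^2\bigl(\kappa_R(K+h)\bigr)=\kappa_R\nabla^2(K+h)+O(\tau^2).
\]
By the two inequalities defining a pulse, for small $\tau$ we have everywhere
\[
\tfrac12\leq H_{pp}\leq C/\tau,\qquad H_{zz}\leq-\tfrac12,\qquad|H_{zp}|\leq C/\tau,\qquad|\nabla_{zp}(H-H_0)|\leq C\tau .
\]
Thus $L(z,y,w):=\min_p(H-pw)$ is smooth. It equals $L_0$ outside a ball independent of $\tau$, and on that ball $(L_z,L_w)=(H_z,-p)$ is bounded independently of $\tau$. Its Hessian in $(z,w)$, evaluated on a vector $(\xi_1,\xi_2)$, is
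\[
H_{zz}\,\xi_1^2-\frac{(\xi_2-H_{zp}\xi_1)^2}{H_{pp}}\;\leq\;-\frac{\tau^2}{C}\bigl(\xi_1^2+\xi_2^2\bigr).
\]
Define
\[
W:=W^1+\varepsilon^2(L-L_0)(\Xi/\varepsilon)-\Gamma(c-c^*)^2 .
\]
The middle term is supported within $O(\varepsilon)$ of $\bar X$, and is extended by zero. Near $\bar X$ the function $W$ equals $\varepsilon^2L(\Xi/\varepsilon)$ plus a function of $c$. Since $L_{ww}<0$, the points there are regular, and by Lemma~\ref{lem:canonical} the dynamics are \eqref{eq:scaled}. This proves (a), and (c) follows from Lemma~\ref{lem:graft}.

Because $y$ does not depend on $(k,m)$, no derivative of $L$ in $y$ enters $\nabla^2_{km}W$. On the support of the middle term, the chain rule gives $\nabla_{km}^2W\leq(-\tau^2/C+C\varepsilon)\Id$. Elsewhere $\nabla_{km}^2W=\nabla_{km}^2W^1$. As $\varepsilon/\tau^2\to0$, after enlarging $C$ we have
\begin{equation}
\nabla^2_{km}W\leq-\frac{\tau^2}{C}\,\Id\quad\text{on }\R^3 .
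\label{eq:modulus}
\end{equation}
Outside a compact set, $W=W^0-\Gamma(c-c^*)^2$. On that compact set, \eqref{eq:modulus} and the Schur complement show that the full Hessian is negative definite once $\Gamma$ is large, depending on $\tau$. So $W$ is admissible.

\emph{Optimality.} Along the trajectories in (b), $|\lambda|\leq C\varepsilon$ by Lemma~\ref{lem:canonical}. By \eqref{eq:modulus}, Lemma~\ref{lem:nash} applies for small $\tau$. The transversality conditions hold because $a>0$ and $k$, $u'(c)$ and $\lambda$ are bounded.
\end{proof}

\subsection{Which Attractors Can a Concave Objective Produce?}

\begin{cor}
\label{cor:sharp}
Suppose $\rho>n$. Part (a) of Theorem~\ref{thm:main} can be achieved for all $F$, $T$ and $U$ as in that theorem if and only if the economy is not rigid. It cannot be achieved for a map that is not a smooth orientation-preserving embedding. If $F(\mathbb D)\subset\mathbb D$, it cannot be achieved by an objective independent of consumption.
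\end{cor}

\begin{proof}
If $F(\mathbb D)\subset\mathbb D$, the trajectories from $\iota(\mathbb D)$ fill a compact forward-invariant set of regular points in $U$, with nonempty interior. Proposition~\ref{prop:rigid} excludes this in a rigid economy when $U$ is small, and Proposition~\ref{prop:blind} excludes it when $W_{mc}=0$. In any economy, the time-$T$ map of the flow is injective, preserves orientation, and carries the vector field to itself. The field points to the same side of the plane at both ends, so $F$ is an orientation-preserving embedding.
\end{proof}

\begin{cor}
\label{cor:attractors}
Suppose that $\rho>n$ and that the economy is not rigid; for instance, let $f(k)=k^\alpha$ and let relative risk aversion be any constant $\theta>0$. Each of the following occurs, for some admissible objective, within any given neighborhood of $X^*$, and attracts an open set of open-loop Nash equilibrium paths:
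\begin{enumerate}
\item[(a)] a stable limit cycle of any prescribed period, or infinitely many such cycles;
\item[(b)] an invariant torus carrying a linear flow with any two prescribed positive frequencies;
\item[(c)] a hyperbolic strange attractor with any prescribed topological entropy in $(0,\infty)$.
\end{enumerate}
\end{cor}

\begin{proof}
By Theorem~\ref{thm:main}, the flow over a forward-invariant subset of $\mathbb D$ is the suspension of $F$ with constant return time $T$, and consists of equilibria. For (a), take $F(q)=(\varphi(q_1),q_2/2)$, where $\varphi$ is an increasing diffeomorphism with one, or infinitely many, attracting fixed points in $(-\frac12,\frac12)$. For (b), compose a radial diffeomorphism having an attracting circle with a rotation; $T$ and the angle set the two frequencies. For (c), take Plykin's embedding of the disc in its interior~\cite{Plykin}, squared if necessary to preserve orientation. It has a hyperbolic attractor of entropy $h_0\in(0,\infty)$. The suspension has entropy $h_0/T$, and $T$ is arbitrary.
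\end{proof}

\begin{rem}
These statements do not contradict Theorem 5.5 or Corollary 8.7 of~\cite{PB}, which concern the linearization at $X^*$. They show that the ceiling on risk aversion in Remark 8.8 of~\cite{PB} does not apply to persistent cycles. When $D>0$ we may take $W^0$ to be one of the stabilizing objectives of~\cite{PB}. By Theorem~\ref{thm:main}(c) the rest point then keeps its stability, and its whole local rule, while a strange attractor lies as close to it as we please. Part (c) of the corollary also shows that no bound on entropy in terms of the discount rate and the number of stocks, of the kind in~\cite{MS}, holds for this game.
\end{rem}

\section{Conclusion}

For smooth economies with $\rho>n$, we have found which maps of the disc can occur as small return maps of the RCK system with a concave Central Bank. If the economy is not rigid, every smooth orientation-preserving embedding occurs, with any constant return time, and the paths that keep returning are Nash equilibria (Theorem~\ref{thm:main}). This yields stable cycles, tori and strange attractors whatever the sign of $D$ (Corollary~\ref{cor:attractors}). A rigid economy has no attractor near the steady state (Proposition~\ref{prop:rigid}), and an objective that ignores consumption has none in the regular set (Proposition~\ref{prop:blind}).

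The attractors we construct are very small, and the objectives are far from quadratic near them. We have not determined how large an attractor can be, nor whether the quadratic objectives of~\cite{PB} already produce tori near their zero-Hopf point.

\end{document}
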